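\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{On the Uniqueness of a Mallows-type Model for (Ranked) Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider participants who list their $k$ favorite items from a displayed set. Feng and Tang showed that under the ranking model based on the reverse major index (RMJ), such lists are \emph{log-linear}: on every display set, the probability of a list is proportional to a power of the dispersion parameter. We strengthen their theorem to a classification. For any number $n\ge3$ of items and any single $k\ge3$, every family of ranking distributions with log-linear top-$k$ probabilities and no tied pair of items has exactly the RMJ probabilities, up to relabeling and scale. The sole exception is the major index model, which occurs only when all lists are complete rankings. The family need not be distance-based, and the threshold $k\ge3$ is sharp. We deduce that RMJ is the only distance for which the maximum likelihood central ranking never depends on the dispersion, and we determine all feedback formats that are log-linear under RMJ.
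\end{abstract}

\section{Introduction}

Which models of a population's preferences stay simple on every set of items that a participant might be shown? Consider a platform that holds $n$ items, displays a subset $S$ to each participant, and records her $k$ favorites in order. If preferences are drawn from a distribution over rankings, the probability $\Pr(\pi|S)$ of a list $\pi$ is a sum over all rankings that agree with it. Such sums are usually much more complicated than the distribution itself.

This difficulty is familiar for \emph{Mallows-type} models \cite{mallows,fv}, in which a ranking has probability proportional to $q^{d}$, where $d$ is its distance from a central ranking and $q\in(0,1)$ is the dispersion. Feng and Tang \cite{ft} found a distance, the reverse major index (RMJ), that avoids it. Their main result \cite[Theorems 1 and 4]{ft} gives a formula of the shape
\begin{equation}\label{eq:LL}
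\Pr\nolimits_q(\pi|S)=\frac{q^{D_S(\pi)}}{Z_S(q)},\qquad Z_S(q)=\sum\nolimits_{\pi'}q^{D_S(\pi')},
\end{equation}
for every display set and list length, with an explicit exponent that does not involve $q$. We call this shape \emph{log-linear}. It allows them to estimate the central ranking by one integer program, without knowing $q$.

Their theorem exhibits one model with this property and leaves open whether there are others. One might hope for a symmetric distance, for a model in which some pairs of items are easier to tell apart than others, or for a model with several dispersion parameters. Feng and Tang also report that they find it hard to favor either RMJ or Kendall's tau on axiomatic grounds.

\head{Summary of results and contributions.} We show that for $k\ge3$ the shape \eqref{eq:LL} forces their whole formula.
\begin{itemize}
\item \emph{Classification.} Take any family of ranking distributions whose top-$k$ probabilities are log-linear and in which no pair of items is tied. These probabilities are those of the RMJ model, or else $k\ge n-1$ and the family is the major index model (Theorem~\ref{thm:main}). The exponents $D_S$ may be arbitrary real functions, chosen separately for each $S$. We assume no distance, central ranking or symmetry, and we need \eqref{eq:LL} at only $4n$ values of $q$. It follows that no extension with several parameters exists (Corollary~\ref{cor:multi}).
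\item \emph{Parameter learning.} Up to scale, RMJ is the only distance for which the maximum likelihood central ranking from ranked choices is the same for every $q$ (Theorem~\ref{thm:mle}).
\item \emph{Sharpness.} For every $n\ge4$, the classification fails at $k=1$ and at $k=2$ (Theorem~\ref{thm:sharp}).
\item \emph{Other feedback.} Under RMJ, a feedback format given by a partial order is log-linear exactly when the order is a forest (Theorem~\ref{thm:forest}).
\end{itemize}

\head{Related literature.} The closest work is \cite{ft}, whose $k=1$ formula is the ordinal attraction model of Feng, Caldentey and Ryan \cite{fcr}. For models based on Kendall's tau, choice probabilities are computed algorithmically; see D\'esir et al.\ \cite{desir} and, for a generalized top-$k$ model, Haddadan and Ahmadian \cite{ha}.

The formula of \cite{ft} also has counterparts in combinatorics. It can be derived from Stanley's theory of $P$-partitions \cite{stanley72}, or from the $q$-hook length formula for forests of Bj\"orner and Wachs \cite{bw}. Stanley \cite{stanley01} and Coopman \cite{coopman} generate the major index distribution by sorting independent geometric variables, and Coopman shows that it is preserved under restriction to a subset \cite[Proposition 5.1]{coopman}. Gessel and Zhuang \cite{gz} study the related notion of shuffle-compatibility, which many statistics share. The ``if'' directions of Theorems~\ref{thm:main}, \ref{thm:mle} and \ref{thm:forest} are therefore known. Our contribution is the ``only if'' directions, which to our knowledge are new.

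Two general results address nearby questions. Shalizi and Rinaldo \cite{sr} prove that an exponential family is consistent under sampling if and only if its statistics have separable increments. Our passage from probabilities to multisets of exponents is an instance of their idea, and our work lies in solving the resulting equations. Jacka and Warren \cite{jw} describe the random orderings of all the integers that are invariant under increasing relabelings. Here the universe is finite, and that invariance is part of the conclusion.

\section{Log-linear Models and the Reverse Major Index}

\head{Preliminary.} The items are $[n]=\{1,\dots,n\}$ with $n\ge3$. A display set is a subset $S$ of size $M=|S|\ge2$, and we abbreviate $S\setminus\{x\}$ to $S-x$. Lists run from the most preferred item to the least, and $e=(1,\dots,n)$. For $1\le j\le M-1$, let $\Sigma_j(S)$ be the set of lists of $j$ distinct items of $S$. We identify a list of $M-1$ items with the complete ranking of $S$ that it determines. A participant who is shown at most $k$ items ranks all of them. Thus a \emph{top-$k$ list} from $S$ is an element of $\Sigma_j(S)$ with $j=\min\{k,M-1\}$. Given a distribution over rankings of $[n]$, we write $\Pr(\pi|S)$ for the probability that the restriction of the ranking to $S$ begins with $\pi$.

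\head{Mallows-type ranking models.} A \emph{distance} is any real function $d$ on rankings of $[n]$ with $d(e)=0<d(\pi)$ for $\pi\ne e$. Its Mallows-type model with central ranking $\rho$ gives $\pi$ a probability proportional to $q^{d(\rho^{-1}\pi)}$. We take $\rho=e$ unless we say otherwise.

\head{The RMJ and major index models.} For a complete ranking $\pi$ of $M$ items, set
\[
d_R(\pi)=\sum_{i=1}^{M-1}(M-i)\,\I{\pi(i)>\pi(i+1)},\qquad
\maj(\pi)=\sum_{i=1}^{M-1}i\,\I{\pi(i)>\pi(i+1)}.
\]
If $\pi^{\mathrm{rev}}$ denotes $\pi$ read backwards, then
\begin{equation}\label{eq:rev}
d_R(\pi)=\tbinom M2-\maj(\pi^{\mathrm{rev}}).
\end{equation}
For $\pi\in\Sigma_j(S)$, set
\[
E_S(\pi)=\sum_{i=1}^{j-1}(M-i)\,\I{\pi(i)>\pi(i+1)}+\big|\{y\in S: y\text{ is not in }\pi,\ y<\pi(j)\}\big|.
\]
This is $d_S+L_S$ in the notation of \cite{ft}, and it equals $d_R$ when $j=M-1$. Let $\psi(M,q)=\prod_{i=1}^M(1+q+\dots+q^{i-1})$. Theorem 4 of \cite{ft} states that the Mallows-type model with distance $d_R$ satisfies
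\begin{equation}\label{eq:FT}
\Pr\nolimits_q(\pi|S)=q^{E_S(\pi)}\,\frac{\psi(M-j,q)}{\psi(M,q)}\qquad\text{for all }S,\ j\text{ and }\pi\in\Sigma_j(S).
\end{equation}
A short proof is included in Appendix~\ref{app:forest}.

\head{Log-linear families.} Let $Q\subseteq(0,1)$, and let $(\lambda_q)_{q\in Q}$ be any family of distributions over rankings of $[n]$. The family is \emph{log-linear at depth $k$} if, for every display set $S$, there is a real function $D_S$ on the top-$k$ lists from $S$ such that \eqref{eq:LL} holds for all $q\in Q$. Such a family is \emph{strict} if $D_S$ is nonconstant whenever $|S|=2$, that is, if no pair of items splits the population evenly.

The RMJ model is strict and log-linear at every depth. The classical Mallows model is not log-linear: for $n=3$, the odds of choosing item $3$ from $\{1,3\}$ are $(2q^2+q^3)/(1+2q)$.

\section{Analysis of Log-linear (Ranked) Choice Models}

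We first classify the log-linear families for $k\ge3$. We then turn to shorter lists and to other kinds of feedback. The proofs are in the supplemental material.

\subsection{The $k\ge3$ case}

\head{Choice probabilities.} The following is our main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $k\ge3$ and $|Q|\ge4n$. A family $(\lambda_q)_{q\in Q}$ is strict and log-linear at depth $k$ if and only if, after a relabeling of the items, one of the following holds for some $c>0$ and all $q\in Q$.
\begin{enumerate}
\item[(a)] For every display set $S$ and every top-$k$ list $\pi$ from $S$,
\[
\Pr\nolimits_q(\pi|S)=q^{cE_S(\pi)}\,\frac{\psi(|S|-j,q^c)}{\psi(|S|,q^c)},\qquad j=\min\{k,|S|-1\}.
\]
\item[(b)] $k\ge n-1$, and $\lambda_q(\pi)=q^{c\maj(\pi)}/\psi(n,q^c)$ for every ranking $\pi$.
\end{enumerate}
\end{theorem}

For Mallows-type models, with $Q=(0,1)$, this gives an axiomatic characterization of RMJ.

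\begin{corollary}\label{cor:mallows}
The Mallows-type model with distance $d$ is log-linear at depth $n-1$ if and only if $d$ is a positive multiple of $d_R$ or of $\maj$. It is log-linear both at depth $n-1$ and at some depth $k\le n-2$ if and only if $d$ is a positive multiple of $d_R$.
\end{corollary}

Fligner and Verducci \cite{fv} enrich the Mallows model by giving each stage its own dispersion. No enrichment of that kind can keep the form \eqref{eq:LL}.

\begin{corollary}\label{cor:multi}
Let $k\ge3$, and let $(\lambda_\theta)$ be ranking distributions indexed by a nonempty open subset of $\R^m$. Suppose that the top-$k$ lists from every display set satisfy $\Pr_\theta(\pi|S)\propto\exp(-\langle\theta,T_S(\pi)\rangle)$, where $T_S$ is nonconstant for $|S|=2$. Then there are a relabeling and a vector $v\in\R^m$ such that either $T_S-E_S\,v$ is constant for each $S$, or $k\ge n-1$ and $T_S-\maj\cdot v$ is constant for each $S$. In particular, the top-$k$ probabilities depend on $\theta$ only through $\langle\theta,v\rangle$.
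\end{corollary}

\head{Proof outline and key intermediate results for Theorem~\ref{thm:main}.} We compare a display set with the sets obtained by removing one item. Let $2\le j\le M-1$ and $x\in S$. Define $\partial_x:\Sigma_j(S)\to\Sigma_{j-1}(S-x)$ by deleting $x$ if it is in the list, and deleting the last entry otherwise. We call the preimage
\[
L(\tau,x)=\{\pi\in\Sigma_j(S):\partial_x\pi=\tau\}
\]
a \emph{line}. It has $M$ members. There are $j-1$ \emph{insertions}, which place $x$ immediately before an entry of $\tau$. There are $M-j+1$ \emph{extensions}, which append to $\tau$ an item of $S$ not in $\tau$. The extensions do not depend on $x$. When $j=M-1$, the line consists of all complete rankings of $S$ that restrict to $\tau$. For every ranking distribution,
\begin{equation}\label{eq:line}
\Pr(\tau|S-x)=\sum_{\pi\in L(\tau,x)}\Pr(\pi|S).
\end{equation}

Write $D(L)$ for the multiset of values of a function $D$ on a set $L$. Write $t+A$ for a translate of a multiset $A$, and $\uplus$ for union with multiplicities added. Under log-linearity, marginal identities such as \eqref{eq:line} become identities between multisets of exponents. The first two lemmas solve them for three and four items.

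\begin{lemma}[Three items]\label{lem:three}
Let $D$ be a real function on the rankings of three items. Suppose that for all distinct items $x,y$ there is $c_{xy}=-c_{yx}\ne0$ with
\[
D(\{\pi: y\text{ precedes }x\})=c_{xy}+D(\{\pi: x\text{ precedes }y\}).
\]
Then the items can be labeled $1,2,3$ so that $c_{12}=c_{13}=c_{23}=c>0$, and either $D-c\,d_R$ or $D-c\maj$ is constant.
\end{lemma}

\begin{lemma}[The two types do not mix]\label{lem:four}
Let $D$ be a real function on the rankings of $[4]$. Suppose there are a multiset $A$ and statistics $d_1,\dots,d_4\in\{d_R,\maj\}$ such that $D(L(\tau,x))=d_x(\tau)+A$ for every line. Then $d_1=d_2=d_3=d_4$.
\end{lemma}

For the inductive step, let $3\le j\le M-1$. We are given $D:\Sigma_j(S)\to\R$ and an unknown multiset $A$ of $M$ real numbers such that
\begin{equation}\label{eq:H}
D(L(\tau,x))=E_{S-x}(\tau)+A\qquad\text{for every line }L(\tau,x).
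\end{equation}

\begin{lemma}[Width]\label{lem:width}
If \eqref{eq:H} holds, then $\max A-\min A\le M-1$.
\end{lemma}

\begin{lemma}[Unique extension]\label{lem:ext}
If \eqref{eq:H} holds, then $D-E_S$ is constant.
\end{lemma}

The linear equations \eqref{eq:line} do not determine $\Pr(\cdot|S)$, so Lemma~\ref{lem:ext} needs more than linear algebra. The width bound, which comes from a line over an alternating list, lets us shift $D$ so that $D-E_S$ is nonnegative on lists that start with an ascent and nonpositive on the others. A signed sum over all lines then forces it to vanish.

Finally, the major index solution cannot be continued to a set on which lists are incomplete. This is stronger than saying that the major index model fails, because the distribution on the larger set is arbitrary.

\begin{lemma}[The major index does not extend]\label{lem:nomaj}
Let $k\ge3$ and $|Q|\ge4n$, and let $(\lambda_q)_{q\in Q}$ be log-linear at depth $k$. There is no display set $S$ of size $k+2$ such that, for all $x\in S$ and $q\in Q$, the restriction of $\lambda_q$ to $S-x$ is proportional to $q^{\maj}$.
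\end{lemma}

\head{Parameter learning from ranked choice data.} Fix a distance $d$. A data set $H$ is a finite sequence of independent ranked choices, with arbitrary display sets and list lengths. Let $\widehat\Pi_q(H)$ be the set of central rankings that maximize the likelihood of $H$ at dispersion $q$. Under RMJ, this set is given by an integer program that does not involve $q$ \cite[Theorem 5]{ft}. That property alone identifies the distance.

\begin{theorem}\label{thm:mle}
The set $\widehat\Pi_q(H)$ is independent of $q\in(0,1)$ for every data set $H$ if and only if $d$ is a positive multiple of $d_R$.
\end{theorem}

\subsection{The $k\le2$ case}

The hypothesis $k\ge3$ in Theorem~\ref{thm:main} cannot be weakened.

\begin{theorem}\label{thm:sharp}
For every $n\ge4$ and $k\in\{1,2\}$, there are a nonempty open interval $Q$ and a strict family $(\lambda_q)_{q\in Q}$ that is log-linear at depth $k$ and satisfies neither (a) nor (b) of Theorem~\ref{thm:main}.
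\end{theorem}

For $k=1$, a Plackett--Luce model suffices. For $k=2$, we perturb the RMJ model so that two groups of lists from the full display set exchange their exponents, while every smaller display set is unaffected.

\subsection{General feedback}

\head{Choice probabilities.} A \emph{format} is a partial order $P$ on a set of $|S|$ slots. An \emph{answer} is a bijection $f:P\to S$. We write $\Pr_q(f)$ for the probability that $f(u)$ is preferred to $f(v)$ whenever $u$ is above $v$. For example, a top-$k$ list is a chain of $k$ slots with all other slots directly below its end. Call $P$ \emph{log-linear} if, for any two answers, the ratio of their probabilities is a fixed power of $q$ on $(0,1)$. Call $P$ a \emph{forest} if each slot $v$ has at most one slot $p(v)$ immediately above it.

\begin{theorem}\label{thm:forest}
Under the RMJ model, a format is log-linear if and only if it is a forest. In that case, if $h_v$ is the number of slots at or below $v$, then
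\begin{equation}\label{eq:hook}
\Pr\nolimits_q(f)=\prod_{v\in P}\frac{q^{\,h_v\I{f(p(v))>f(v)}}}{1+q+\dots+q^{h_v-1}},
\end{equation}
where the indicator is zero for a slot with nothing above it.
\end{theorem}

Formula \eqref{eq:hook} is the hook length formula of \cite{stanley72,bw} in probabilistic form. The converse excludes, for example, best--worst choices from four or more items, and unordered top-$k$ sets with $2\le k<|S|$.

\head{Discussion: limitations.} When $k\le n-2$, Theorem~\ref{thm:main} identifies the top-$k$ probabilities and makes no claim about longer lists. It also needs both strictness and a common dispersion. Without strictness, one may take $\lambda_q(\pi)\propto q^{g(d_R(\pi)\bmod n)}$ for any function $g$. This family is log-linear at depth $n-1$, since all its proper restrictions are uniform by \eqref{eq:Eline} below. If the dispersion may vary nonlinearly with $S$, then the distance $\I{\pi\ne e}$ also qualifies. Its restriction to $S$ is the same model with dispersion $Nq/(1+(N-1)q)$, where $N=n!/|S|!$.

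\section{Conclusions}

For lists of length at least three, the formula of Feng and Tang is the only strict log-linear one, apart from the major index for complete rankings. A modeler who wants item-specific or position-specific noise must therefore give up the form \eqref{eq:LL}, for example by using mixtures. We leave open the classification for $k\le2$, and the classification when the dispersion may vary with the display set.

\newpage
\appendix
\begin{center}{\large Supplemental Material}\end{center}

\section{Characterizing the Log-linear Families (Theorem~\ref{thm:main})}

We use the following form of Descartes' rule of signs.

\head{Fact.} \emph{Let $|Q|\ge4n$, and let $A$ and $B$ be multisets of at most $2n$ real numbers each. If $\sum_{a\in A}q^a=\sum_{b\in B}q^b$ for all $q\in Q$, then $A=B$.}

\medskip
Indeed, a nontrivial linear combination of $N$ distinct real powers of $q$ has at most $N-1$ positive zeros. This follows by induction on $N$: divide by one of the powers, differentiate, and apply Rolle's theorem.

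We also record the values of $E_S$ on a line. Substituting \eqref{eq:FT} into \eqref{eq:line} gives $\sum_{\pi\in L(\tau,x)}q^{E_S(\pi)}=q^{E_{S-x}(\tau)}(1+q+\dots+q^{M-1})$. Hence
\begin{equation}\label{eq:Eline}
E_S(L(\tau,x))=E_{S-x}(\tau)+\{0,1,\dots,M-1\}.
\end{equation}
For complete rankings this is the one-letter case of Stanley's shuffle theorem \cite{stanley72}. Since $E_S$, $d_R$ and $\maj$ depend only on the relative order of the items, we take $S=[M]$ in the proofs of the lemmas.

\subsection{Proofs of Intermediate Results (Lemmas \ref{lem:three}--\ref{lem:nomaj})}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
If $c_{xy}>0$, then $x$ precedes $y$ in every minimizer of $D$, and $y$ precedes $x$ in every maximizer. Label the items so that $123$ is a minimizer. Then $c_{12},c_{13},c_{23}>0$, the only minimizer is $123$, and the only maximizer is $321$. Shift $D$ so that $D(123)=0$, and put
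\[
a=D(213),\quad b=D(132),\quad u=D(231),\quad v=D(312),\quad w=D(321),\quad c=c_{13}.
\]
The hypothesis reads
\begin{align}
c+\{0,a,b\}&=\{u,v,w\},\label{eq:t1}\\
c_{12}+\{0,b,v\}&=\{a,u,w\},\label{eq:t2}\\
c_{23}+\{0,a,u\}&=\{b,v,w\}.\label{eq:t3}
\end{align}
The system is symmetric under exchanging $(a,u,c_{12})$ with $(b,v,c_{23})$. Suppose first that $a\le b$. Then \eqref{eq:t1} gives $w=b+c$ and $\{u,v\}=\{c,a+c\}$.

Suppose $(u,v)=(c,a+c)$. Comparing sums in \eqref{eq:t2} gives $c_{12}=c/3$, and comparing minima gives $c_{12}=\min\{a,c\}$. So $c=3a$, and \eqref{eq:t2} becomes $\{a,a+b,5a\}=\{a,3a,b+3a\}$. This forces $b=2a$. Now \eqref{eq:t3} says that $\{2a,4a,5a\}$ is a translate of $\{0,a,3a\}$, which is false.

Hence $(u,v)=(a+c,c)$. Sums and minima in \eqref{eq:t2} give $3c_{12}=2a+c$ and $c_{12}=a$, so $a=c_{12}=c$. Then \eqref{eq:t3} reads $c_{23}+\{0,c,2c\}=\{c,b,b+c\}$ with $b\ge c$. So $c_{23}=c$ and $b=2c$. Thus $a=v=c$, $b=u=2c$ and $w=3c$, which means $D=c\maj$.

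If $b\le a$, the symmetry gives $b=u=c$, $a=v=2c$ and $w=3c$, which means $D=c\,d_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
By \eqref{eq:rev}, the function $\pi\mapsto-D(\pi^{\mathrm{rev}})$ satisfies the hypothesis with every $d_x$ replaced by the other statistic. So we may assume $d_1=d_R$.

Call a ranking of three items a \emph{peak} if its middle entry is the largest, and a \emph{valley} if its middle entry is the smallest. Both statistics give $0$ to the increasing ranking and $3$ to the decreasing one. The statistic $d_R$ gives $1$ to peaks and $2$ to valleys, and $\maj$ does the opposite.

If $\pi$ maximizes $D$ on $L(\tau,1)$, then $d_1(\tau)+\max A=D(\pi)\le d_y(\partial_y\pi)+\max A$. So $d_y(\partial_y\pi)\ge d_1(\tau)$ for every $y$. In the same way, a minimizer satisfies $d_y(\partial_y\pi)\le d_1(\tau)$ for every $y$.

Take a maximizer on $L(324,1)=\{1324,3124,3214,3241\}$, where $d_1(324)=2$. It is not $1324$ or $3124$, since deleting $3$ from either leaves $124$. Deleting $2$ or $3$ from $3214$ leaves the valleys $314$ and $214$. Deleting $2$ or $3$ from $3241$ leaves the peaks $341$ and $241$. In either case both rankings must have value $2$, so $d_2=d_3$.

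Now take a minimizer on $L(342,1)=\{1342,3142,3412,3421\}$, where $d_1(342)=1$. It is not $3421$, since deleting $3$ leaves $421$. For each of $3142$ and $3412$, the deletions of $2$ and of $3$ give one peak and one valley. As $d_2=d_3$, one of these has value $2$, so both rankings are excluded. The minimizer is therefore $1342$. Deleting $3$ or $4$ from it leaves the peaks $142$ and $132$, so $d_3=d_4=d_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Call $j-2,j-4,\dots$ the \emph{high} positions of a list of length $j-1$. Choose $\tau\in\Sigma_{j-1}(S-1)$ whose last entry is $2$ and whose entries in high positions exceed all its other entries. Put $m=E_{S-1}(\tau)$. For $\pi\in L(\tau,1)$, put $a(\pi)=D(\pi)-m$. These $M$ numbers make up $A$. If $\pi$ also lies on a line $L(\tau',y)$ with $E_{S-y}(\tau')=m+t$, then \eqref{eq:H} gives $a(\pi)-t\in A$. We apply this in two ways.

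First, let $\pi$ be an extension. Since $j\le M-1$, some item $y\ne1$ is missing from $\tau$, and $\pi\in L(\tau,y)$. In $S-y$ the unlisted item $1$ is smaller than the last entry of $\tau$, whereas in $S-1$ no unlisted item is. So $E_{S-y}(\tau)=m+1$, and $a(\pi)-1\in A$.

Second, let $\pi$ place $1$ immediately before or after $h=\tau(p)$, where $p$ is high. Then $\tau'=\partial_h\pi$ is $\tau$ with $h$ replaced by $1$. The last entry and the unlisted items are unchanged. If $p\ge2$, the descent at position $p$ moves to position $p-1$. Then $E_{S-h}(\tau')=m+1$, and $a(\pi)-1\in A$. If $p=1$, the descent at position $1$ disappears. Then $E_{S-h}(\tau')=m-(M-2)$, and $a(\pi)+M-2\in A$.

\emph{Case 1: $j$ is even.} The high positions are $2,4,\dots,j-2$. So $a(\pi)-1\in A$ for every $\pi$ on the line, except possibly the one that begins with $1$. That exception must carry the value $\min A$. Starting from $\max A$ and repeatedly subtracting $1$, we therefore stay in $A$ until we reach $\min A$. Since $A$ has $M$ members, its width is at most $M-1$.

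\emph{Case 2: $j$ is odd.} The high positions are $1,3,\dots,j-2$, so every member of the line has been covered. Thus
\begin{equation}\label{eq:down}
a-1\in A\quad\text{or}\quad a+(M-2)\in A\qquad\text{for every }a\in A.
\end{equation}
Let $\bar\pi$ be obtained from $\pi$ by replacing each item $y$ with $M+1-y$. This replacement reverses every comparison, so it turns $E_{S-x}(\tau)$ into $K-E_{S-x}(\tau)$, where $K$ depends only on $M$ and $j$. Hence $\pi\mapsto-D(\bar\pi)$ satisfies \eqref{eq:H} with the multiset $-K-A$. Applying \eqref{eq:down} to it gives
\begin{equation}\label{eq:up}
a+1\in A\quad\text{or}\quad a-(M-2)\in A\qquad\text{for every }a\in A.
\end{equation}
Let $b$ be the largest member of $A$ with $b-1\notin A$. By \eqref{eq:down}, $b+M-2\in A$. By the choice of $b$, all of $b,b+1,\dots,b+M-2$ then lie in $A$. One member $s$ remains. If $s>b+M-2$, then $s-1\in A$ by the choice of $b$, so $s\le b+M-1$. If $s<b$, then $s=\min A$, so \eqref{eq:up} gives $s+1\in A$ and $s\ge b-1$. In all cases the width is at most $M-1$.
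\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
By Lemma~\ref{lem:width}, we may shift $D$ and $A$ so that $A\subseteq[0,M-1]$. Put $\delta=D-E_S$. For a list of length at least two, let $\epsilon(\pi)=1$ if $\pi(1)<\pi(2)$, and $\epsilon(\pi)=-1$ otherwise.

\emph{Step 1: the sign of $\delta$.} Let $\pi\in\Sigma_j(S)$ and $x=\pi(1)$. From the definition,
\[
E_S(\pi)=E_{S-x}(\partial_x\pi)+(M-1)\,\I{\pi(1)>\pi(2)}.
\]
By \eqref{eq:H}, $D(\pi)-E_{S-x}(\partial_x\pi)$ lies in $[0,M-1]$. Hence $\epsilon(\pi)\delta(\pi)=|\delta(\pi)|$.

\emph{Step 2: a signed sum.} By \eqref{eq:H} and \eqref{eq:Eline}, the sum of $\delta$ over a line is the same number $\gamma=\sum_{a\in A}a-\binom M2$ for every line. Since $j-1\ge2$, swapping the first two entries shows that $\epsilon$ sums to zero on $\Sigma_{j-1}(S-x)$. Let $s(\pi)$ be the number of items $x\in S$ with $\epsilon(\partial_x\pi)\ne\epsilon(\pi)$. Then
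\begin{equation}\label{eq:signed}
0=\sum_{x\in S}\ \sum_{\tau\in\Sigma_{j-1}(S-x)}\epsilon(\tau)\,\gamma
=\sum_\pi\delta(\pi)\sum_{x\in S}\epsilon(\partial_x\pi)
=\sum_\pi|\delta(\pi)|\,\big(M-2s(\pi)\big).
\end{equation}
As $j\ge3$, the map $\partial_x$ keeps the first two entries of $\pi$ unless $x$ is one of them. So $s(\pi)\le2$. If $M\ge5$, every coefficient $M-2s(\pi)$ is positive, and $\delta=0$.

\emph{Step 3: the case $M=4$.} Here $j=3$, and \eqref{eq:signed} shows that $\delta(\pi)=0$ unless $s(\pi)=2$. That happens exactly when $\pi(1)$ lies between $\pi(2)$ and $\pi(3)$ in value, that is, on the set
\[
X=\{2134,\ 2143,\ 2314,\ 2413,\ 3421,\ 3412,\ 3241,\ 3142\}.
\]
The line $L(123,4)$ misses $X$, so $\gamma=0$. The lines $L(134,2)$, $L(143,2)$, $L(231,4)$ and $L(413,2)$ meet $X$ only in $2134$, $2143$, $2314$ and $2413$, respectively. So $\delta$ vanishes on these four rankings. The relabeling $y\mapsto5-y$ preserves $X$, maps lines to lines, and sends these four rankings to the other four. Hence $\delta$ vanishes on those as well.
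\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nomaj}]
Suppose $S=[k+2]$ is such a set. Write $D=D_S$, a function on $\Sigma_k(S)$.

\emph{Step 1: the line equations.} For $\tau\in\Sigma_{k-1}(S-x)$, let $\maj(\tau)$ be the sum of the descent positions within the list $\tau$. Two items of $S-x$ are missing from $\tau$. Let $r(\tau,x)$ be the number of them that are smaller than the last entry of $\tau$. Adding the two completions of $\tau$ gives
\begin{equation}\label{eq:majtop}
\Pr\nolimits_q(\tau|S-x)=\frac{q^{\maj(\tau)}}{\psi(k+1,q)}\cdot
\begin{cases}
1+q^k&\text{if }r(\tau,x)=0,\\
q^{k-1}(1+q)&\text{if }r(\tau,x)=1,\\
q^{k-1}(1+q^k)&\text{if }r(\tau,x)=2.
\end{cases}
\end{equation}
By \eqref{eq:line} and the Fact, there are multisets $A$ and $B$ of size $k+2$ with
\begin{equation}\label{eq:majlines}
D(L(\tau,x))=\maj(\tau)+
\begin{cases}
A&\text{if }r(\tau,x)=0,\\
k-1+B&\text{if }r(\tau,x)=1,\\
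k-1+A&\text{if }r(\tau,x)=2.
\end{cases}
\end{equation}
With $R(q)=Z_S(q)/\psi(k+1,q)$, they satisfy $\sum_{a\in A}q^a=R(q)(1+q^k)$ and $\sum_{b\in B}q^b=R(q)(1+q)$ on $Q$. A second use of the Fact gives
\begin{equation}\label{eq:AB}
A\uplus(1+A)=B\uplus(k+B).
\end{equation}
In particular $\min A=\min B$. Shift $D$ so that both minima are $0$.

\emph{Step 2: reduction to $k\le4$.} Let $\ell=k-1$ if $k$ is odd, and $\ell=k-2$ if $k$ is even. We claim that $a\in A$ and $a<\ell$ imply $a+1\in A$.

Let $\tau$ be an alternating arrangement of $\{2,\dots,k\}$ with $\tau(1)>\tau(2)<\tau(3)>\cdots$. Then $r(\tau,1)=0$, so $a=D(\pi)-\maj(\tau)$ for some $\pi\in L(\tau,1)$. There are three possibilities.
\begin{itemize}
\item The list $\pi$ is an extension. It also lies on $L(\tau,k+2)$, and $r(\tau,k+2)=1$. So $a\ge k-1\ge\ell$.
\item The list $\pi$ places $1$ next to $h=\tau(p)$, where $p\le k-2$ is odd. Then $\tau'=\partial_h\pi$ is $\tau$ with $h$ replaced by $1$. The descent at $p$ moves to $p-1$, or disappears if $p=1$. So $\maj(\tau')=\maj(\tau)-1$. Since $r(\tau',h)=0$, we get $a+1\in A$.
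\item The integer $k$ is even, and $\pi$ places $1$ just before the last entry $t$ of $\tau$. Then $\tau'=\partial_t\pi$ is $\tau$ with $t$ replaced by $1$, which adds a descent at position $k-2$. Since $r(\tau',t)=0$, we get $a\ge k-2=\ell$.
\end{itemize}
This proves the claim, and so $A$ contains $0,1,\dots,\ell$.

The left side of \eqref{eq:AB} therefore contains $\{0,\dots,\ell\}\uplus\{1,\dots,k-1\}$. These $\ell+k$ numbers are less than $k$, so they all belong to $B$. Since $B$ has $k+2$ members, $\ell\le2$. Thus $k\in\{3,4\}$ and $\ell=2$, and these numbers exhaust $B$. Solving \eqref{eq:AB} for $A$ gives
\begin{align*}
k=3:&\qquad B=\{0,1,1,2,2\},\qquad\quad A=\{0,1,2,4,4\};\\
k=4:&\qquad B=\{0,1,1,2,2,3\},\qquad A=\{0,1,2,4,5,6\}.
\end{align*}

\emph{Step 3: the cases $k=3$ and $k=4$.} Let $\tau=(k+2,3,\dots,k)$ and $\tau'=(1,3,\dots,k)$, so that $\maj(\tau)=1$ and $\maj(\tau')=0$. We use \eqref{eq:majlines}, and take intersections of multisets with multiplicity.

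The line $L(\tau,1)$ has values $k+B$. Its three extensions also lie on $L(\tau,k+1)$, which has values $k+A$. In both cases $A\cap B=\{0,1,2\}$, so the extensions have values $k,k+1,k+2$. The insertions on $L(\tau,1)$ therefore have values $\{4,5\}$ if $k=3$, and $\{5,6,7\}$ if $k=4$.

The line $L(\tau',k+2)$ has values $k-1+B$. Its three extensions also lie on $L(\tau',2)$, which has values $A$. The intersection $A\cap(k-1+B)$ is $\{2,4,4\}$ if $k=3$, and $\{4,5,6\}$ if $k=4$. The insertions on $L(\tau',k+2)$ therefore have values $\{3,3\}$ if $k=3$, and $\{3,4,5\}$ if $k=4$.

So the two lines have at most one insertion in common. But $(1,k+2,3,\dots,k)$ and $(k+2,1,3,\dots,k)$ are insertions on both lines, a contradiction.
\end{proof}

\subsection{Putting Things Together for Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The ``if'' part.} Case (a) is strict and log-linear by inspection. For case (b), read a ranking backwards and replace each item $y$ by $n+1-y$. This operation exchanges $\maj$ with $d_R$ and is compatible with restriction to subsets. So \eqref{eq:FT} shows that the restriction of $\lambda_q$ to any display set is proportional to $q^{c\maj}$. Since $k\ge n-1$, every top-$k$ list is a complete ranking, and the family is strict and log-linear.

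\emph{The ``only if'' part.} For each pair of items, the odds that $y$ is preferred to $x$ equal $q^{c_{xy}}$ for some $c_{xy}=-c_{yx}\ne0$. By the Fact, $D_S$ satisfies the hypothesis of Lemma~\ref{lem:three} for every triple $S$. So the relation $c_{xy}>0$ is transitive, and we relabel the items so that it becomes $x<y$. The lemma also shows that $|c_{xy}|$ is constant on each triple, and hence equals a single number $c$ for all pairs. Replacing $q$ by $q^c$ and each $D_S$ by $D_S/c$, we may assume $c=1$.

Say that $S$ has \emph{RMJ type} if $D_S-E_S$ is constant. Say that it has \emph{major type} if $|S|\le k+1$ and $D_S-\maj$ is constant. By Lemma~\ref{lem:three}, every triple has one of these types.

We use the following observation three times. Suppose that $\Pr_q(\tau|S-x)=C(q)\,q^{F(\tau,x)}$ for every line of top-$k$ lists from $S$, with the same function $C$. Then \eqref{eq:line} gives
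\[
\sum_{\pi\in L(\tau,x)}q^{D_S(\pi)-F(\tau,x)}=C(q)Z_S(q).
\]
By the Fact, there is a single multiset $A$ with $D_S(L(\tau,x))=F(\tau,x)+A$ for all these lines.

Since $k\ge3$, the top-$k$ lists from a set of four items are complete rankings. Both types of triple have $C=1/\psi(3,q)$. So Lemma~\ref{lem:four} shows that two triples sharing two items have the same type. Any two triples are joined by a chain of such steps, so all triples have the same type.

Suppose this is the RMJ type. We show by induction on $M=|S|\ge4$ that $S$ has RMJ type. Put $j=\min\{k,M-1\}\ge3$. Each $S-x$ has the top-$k$ probabilities of the RMJ model. Since $j-1\le\min\{k,M-2\}$, its lists of length $j-1$ also have the probabilities \eqref{eq:FT}. The observation gives \eqref{eq:H} for $D_S$, and Lemma~\ref{lem:ext} completes the induction. This is case (a).

Suppose instead that all triples have major type. Let $4\le|S|\le k+1$, and assume that each $S-x$ has major type. The observation gives $D_S(L(\tau,x))=\maj(\tau)+A$ for all complete rankings $\tau$ of $S-x$. By \eqref{eq:rev}, the function $\pi\mapsto-D_S(\pi^{\mathrm{rev}})$ satisfies \eqref{eq:H}. Lemma~\ref{lem:ext} and \eqref{eq:rev} then show that $S$ has major type. By induction, all display sets of size at most $k+1$ have major type. Lemma~\ref{lem:nomaj} now excludes $n\ge k+2$. So $n\le k+1$ and $[n]$ has major type, which is case (b).
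\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:mallows}]
Sufficiency follows from \eqref{eq:FT} and Theorem~\ref{thm:main}(b). For necessity, note that all depths $k\ge n-1$ impose the same condition, so we may use depth $\max\{3,n-1\}$. Since $\lambda_q(e)\to1$ as $q\to0$, the family is strict, and the relabeling in Theorem~\ref{thm:main} is the identity. Taking $S=[n]$ and using $d(e)=0$ gives $d=c\,d_R$ or $d=c\maj$.

It remains to exclude $c\maj$ at a depth $k\le n-2$. We may take $c=1$. On a display set of size $k+2$, the computation behind \eqref{eq:majtop} applies with $k+1$ in place of $k$. It gives two top-$k$ lists whose probabilities have ratio $(1+q^{k+1})/(1+q)$ times a power of $q$. This ratio is not a fixed power of $q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Take $\theta$ outside the finitely many hyperplanes on which some pair is tied. For $t$ near $1$, index the distributions $\lambda_{t\theta}$ by $q=\exp(-t)$. They form a strict log-linear family with $D_S=\langle\theta,T_S\rangle$. By Theorem~\ref{thm:main}, after some relabeling,
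\[
\langle\theta,T_S(\pi)-T_S(\pi')\rangle=\big(F_S(\pi)-F_S(\pi')\big)\langle\theta,v\rangle\qquad\text{for all }S,\pi,\pi'.
\]
Here $v=T_{\{1,2\}}(21)-T_{\{1,2\}}(12)$ in the new labels, and either $F_S=E_S$ for all $S$, or $k\ge n-1$ and $F_S=\maj$ for all $S$. For each relabeling and each choice of $F$, these equations define a linear subspace of $\R^m$. Finitely many proper subspaces cannot cover a nonempty open set. So one of these systems holds for every $\theta\in\R^m$, which is the claim.
\end{proof}

\section{Dispersion-free Estimation (Theorem~\ref{thm:mle})}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Suppose $d=c\,d_R$. By \eqref{eq:FT} and relabeling, the likelihood of a central ranking $\rho$ has the form $C(H,q)\,q^{F(H,\rho)}$. Its maximizers are the minimizers of $F(H,\cdot)$ for every $q$.

Conversely, suppose that $\widehat\Pi_q(H)$ never depends on $q$. Let $O$ be the finite set of all possible observations $(S,\pi)$. For each central ranking $\rho$, define $u^q_\rho\in\R^O$ by
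\[
u^q_\rho(S,\pi)=\frac{\log\Pr_{\rho,q}(\pi|S)}{\log q}.
\]
If $N\in\R^O$ counts the observations in $H$, then $\widehat\Pi_q(H)$ is the set of minimizers of $\rho\mapsto\langle N,u^q_\rho\rangle$. Changing $\rho$ only permutes the coordinates of $u^q_\rho$. So adding a constant vector to $N$ does not change the minimizers, and neither does positive scaling. These operations turn any rational vector into a vector of counts. Hence the minimizers are independent of $q$ for every rational $N$.

Let $C^q_\rho$ be the open convex cone of those $N\in\R^O$ for which $\rho$ is the unique minimizer. At the observation consisting of the complete ranking $\rho$, we have
\begin{equation}\label{eq:coord}
u^q_{\rho'}([n],\rho)-u^q_\rho([n],\rho)=d(\rho'^{-1}\rho)>0\qquad\text{for }\rho'\ne\rho.
\end{equation}
So $C^q_\rho$ is nonempty, and the $n!$ points $u^q_\rho$ are distinct vertices of their convex hull $\mathcal P_q$. An open convex set is determined by its rational points, so $C^q_\rho$ does not depend on $q$.

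Two vertices $u^q_\rho$ and $u^q_{\rho'}$ span an edge of $\mathcal P_q$ exactly when the closures of their cones meet in codimension one. The intersection then spans the hyperplane orthogonal to the edge. So the edges of $\mathcal P_q$, and their directions, do not depend on $q$. By \eqref{eq:coord}, each edge vector has a nonzero coordinate that does not depend on $q$. Hence the edge vectors themselves do not depend on $q$. The graph of a polytope is connected, so $u^q_\rho-u^q_e$ is independent of $q$ for every $\rho$.

Now let $\pi$ and $\pi'$ be lists of equal length from $S$. Choose a permutation $\rho$ of the items that preserves $S$ and maps $\pi'$ to $\pi$. Then $\Pr_{e,q}(\pi'|S)=\Pr_{\rho,q}(\pi|S)$, and so
\[
\frac{\Pr_{e,q}(\pi'|S)}{\Pr_{e,q}(\pi|S)}=q^{\,u^q_\rho(S,\pi)-u^q_e(S,\pi)}
\]
is a fixed power of $q$. The model is thus log-linear at every depth, and Corollary~\ref{cor:mallows} gives $d=c\,d_R$.
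\end{proof}

\section{Sharpness for $k\le2$ (Theorem~\ref{thm:sharp})}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Case (b) cannot hold, because $k<n-1$.

For $k=1$, take the Plackett--Luce model in which item $x$ has weight $q^x$. Then $\Pr_q(x|S)\propto q^x$, so the family is strict and log-linear. The odds of the less popular item of a pair $\{x,y\}$ are $q^{|x-y|}$. Under (a) they would be the same for all pairs.

Now let $k=2$. For $U\subseteq\{2,\dots,n-1\}$, let $\alpha_U$ be the ranking that lists $U$ in increasing order, then $n$, then $1$, and then the remaining items in increasing order. Let $\beta_U$ be $\alpha_U$ with $1$ and $n$ exchanged. Writing $\mathbf 1_\pi$ for a unit mass at $\pi$, define the signed measure
\[
\kappa=\sum_U(-1)^{|U|}\big(\mathbf 1_{\alpha_U}-\mathbf 1_{\beta_U}\big).
\]
Deleting $1$ or $n$ makes $\alpha_U$ and $\beta_U$ equal. Deleting any other item $x$ makes the terms for $U$ and $U\mathbin\triangle\{x\}$ cancel. So the marginal of $\kappa$ on every proper subset of the items is zero.

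On the full set, the terms with $|U|\ge2$ contribute nothing to top-$2$ lists. The other terms give mass $+1$ to each list $(x,1)$ and mass $-1$ to each list $(x,n)$.

Let $\lambda^R_q$ be the RMJ model, and put
\[
\lambda_q=\lambda^R_q+(q^{n-2}-q^{n-1})\,\frac{\psi(n-2,q)}{\psi(n,q)}\,\kappa.
\]
As $q\to1$, the first term tends to the uniform distribution and the second, which has total mass zero, tends to zero. So $\lambda_q$ is a probability distribution for all $q$ in some interval $Q=(q_0,1)$.

We have $E_{[n]}((x,1))=n-1$ and $E_{[n]}((x,n))=n-2$. The perturbation exchanges these two exponents and changes no other top-$2$ probability on any display set. So the family is strict and log-linear at depth $2$. If it satisfied (a), its pairwise probabilities would force the identity relabeling and $c=1$. This contradicts the exchange.
\end{proof}

\section{Log-linear Feedback Formats (Theorem~\ref{thm:forest})}\label{app:forest}

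\begin{proof}[Proof of Theorem~\ref{thm:forest}]
We use the geometric sampler of \cite{stanley01,coopman}. Give the items independent keys $G_x$ with $\Pr(G_x=g)=(1-q)q^g$ for $g=0,1,2,\dots$. Rank the items by increasing key, breaking ties in favor of the smaller item. Given an answer $f$, write $G_v$ for the key of $f(v)$, and put $|G|=\sum_{v\in P}G_v$. For this random ranking,
\[
\Pr\nolimits_q(f)=(1-q)^{|P|}\sum_{G\in\mathcal G_f}q^{|G|},
\]
where $\mathcal G_f$ is the set of nonnegative integer vectors with $G_v\ge G_u+\I{f(u)>f(v)}$ whenever $u$ is above $v$.

\emph{The ``if'' part.} This is the usual $P$-partition computation \cite{stanley72}. In a forest, it suffices to impose the constraints with $u=p(v)$. Put $b_v=\I{f(p(v))>f(v)}$ and $g_v=G_v-G_{p(v)}-b_v$, with $b_v=0$ and $g_v=G_v$ if nothing is above $v$. The map $G\mapsto g$ is a bijection from $\mathcal G_f$ onto the nonnegative integer vectors, and $|G|=\sum_vh_v(g_v+b_v)$. Summing the geometric series gives \eqref{eq:hook}.

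For a chain of $n$ slots, \eqref{eq:hook} equals $q^{d_R}/\psi(n,q)$. So the random ranking does follow the RMJ model. For a list of length $j$ from $M$ items, the $i$th listed slot has $h_v=M-i+1$ and each unlisted slot has $h_v=1$, so \eqref{eq:hook} reduces to \eqref{eq:FT}.

\emph{The ``only if'' part.} Suppose two distinct slots $x$ and $y$ lie immediately above a slot $z$. There is a linear extension of $P$ in which $y$ is immediately followed by $z$: list first the slots above $z$ other than $y$, then $y$, then $z$, and then the rest. Let $f_0$ assign the items of $S$ in increasing order along this extension. Let $f_1$ be $f_0$ with the items of $y$ and $z$ exchanged. Then $\mathcal G_{f_0}$ consists of the vectors that weakly increase down $P$, and
\[
\mathcal G_{f_1}=\{G\in\mathcal G_{f_0}:G_z>G_y\}.
\]
Let $\chi_v$ be the indicator vector of the slots at or below $v$. The least element of $\mathcal G_{f_0}$ is $0$, and the least element of $\mathcal G_{f_1}$ is $\chi_z$. Letting $q\to0$ shows that if $\Pr_q(f_1)/\Pr_q(f_0)$ is a fixed power of $q$, then it equals $q^{|\chi_z|}$.

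However, $\mathcal G_{f_1}$ contains $\chi_z+\mathcal G_{f_0}$. It also contains $\chi_x$, because $y$ is not below $x$. The vector $\chi_x-\chi_z$ equals $1$ at $x$ and $0$ at $z$, so it is not in $\mathcal G_{f_0}$. The containment is therefore strict, and $\Pr_q(f_1)>q^{|\chi_z|}\Pr_q(f_0)$. Hence $P$ is not log-linear.
\end{proof}

\end{document}
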